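# The Counting Bound Is Tight for Overlapping Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ elements joins each of $k$ clusters independently with a fixed probability $p$, and a query returns the number of clusters shared by two elements. An element carries $hk$ bits, where $h$ is the binary entropy of $p$, and an answer carries about $\frac12\log_2k$ bits. We prove that comparing these quantities decides what can be learned. The similarity matrix determines the clusters once $n\ge(4+\varepsilon)hk/\log_2k$, and the constant $4$ is sharp. Above this threshold, and for $n\le2^{k^{o(1)}}$, the optimal number of queries is $(2+o(1))hnk/\log_2k$, with or without adaptivity. For $n=O(k/\log k)$, we determine to first order the information revealed by *every* set of queries. The proofs use the polynomial Freiman–Ruzsa theorem and a rigidity property of additive maps on the Boolean cube.

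## 1 Introduction

An overlapping clustering is described by a binary $n\times k$ matrix $A$, with rows indexed by elements and columns by clusters. Pairwise queries see only the similarity matrix $AA^T$, and this matrix can be ambiguous. For example, the clusterings

$$\{1,2,4\},\{1,3,4\},\{2,3,4\},\{4\}\qquad\text{and}\qquad\{1,2,3,4\},\{1,4\},\{2,4\},\{3,4\}$$

give the same answer to every query. Two questions therefore arise. When do the answers determine the clustering, and how many answers are needed?

Huleihel, Mazumdar, Médard and Pal [10] studied both questions for a matrix with i.i.d. Bernoulli entries. Their uniqueness proof finds every unit vector among the rows of $A$, which for fixed $p$ requires $n$ exponential in $k$. Their algorithm makes about $nk$ queries, while their lower bound is of order $nk/\log k$. We answer both questions to first order.

### 1.1 Main Results and Techniques

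Let $L=\frac12\log_2k$, and suppose that $e$ queries involve a set $T$ of elements. At least about $hk|T|-Le$ bits concerning $T$ must then remain unknown. Theorem 1 shows that, to first order, this is the only obstruction to learning. For the full similarity matrix it disappears at $n=4hk/\log_2k$. Theorem 2 shows that the factorization becomes exactly unique at that point, when there are still far fewer elements than clusters. Theorems 3 and 4 give the optimal query complexity.

If the earlier rows of $A$ are known, learning one more row is a coin-weighing problem. This observation leaves order $k^2/\log k$ bits unexplained, because the first rows have too few predecessors. We therefore study the uncertainty that remains in the earlier rows. After a negligible amount of side information is revealed, this uncertainty is described by a rational subspace. The columns are known modulo the subspace, and the answers of a new element have nearly maximal entropy inside it.

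A second argument gives exact uniqueness. Two factorizations that can both be extended by many new elements induce an additive relation between large subsets of $\{0,1\}^k$. We show that every such relation is close to a symmetry of the cube.

### 1.2 Related Work

Kueng and Tropp [11] give an efficient binary factorization algorithm under a condition that needs $n=\Omega(k^2)$. Chen, Song, Tao and Zhang [3] give one for random rows of weight $\Delta$ when $n=\widetilde\Omega(k\Delta)$. These methods, like arguments based on the binary vectors in the column span [14], need more elements than clusters. Bresler, Guo, Polyanskiy and Yao [2] find the threshold exponent for recovery when clusters have constant size, a regime governed by small subgraphs.

Unique embeddings in the cube are studied in [4]. Singer and Cucuringu [18] relate partially observed real Gram matrices to rigidity theory, and Theorem 1 can be read as a rigidity count for the cube. The coin-weighing problem goes back to Erdős and Rényi [6].

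Our main external tool is the theorem of Gowers, Green, Manners and Tao [8]. We pass from characteristic two to rational subspaces by adapting an argument of Green, Manners and Tao [9]. A conditional form of [8] was applied to coding theory in [1]. We also use the pinning method [13, 16], an anti-concentration argument of Rao and Yehudayoff [17], and the argument of Friedgut, Kalai and Naor [7].

### 1.3 Organization

Section 2 fixes the model. Section 3 states the results and explains their proofs. The appendices contain the full arguments.

## 2 Model and Learning Problem

### 2.1 Oracle

Write $a_i$ for the $i$th row of $A$, and $A_S$ for the submatrix with rows in $S$. We use the *direct* oracle of [10]: the query $\{i,j\}$ returns $\langle a_i,a_j\rangle$, and $i=j$ is allowed. Put $G=AA^T$, and let $G_\Omega$ be the answers to a set $\Omega$ of queries. *Recovery* means finding $A$ up to a permutation of its columns.

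### 2.2 Generative Model

Fix $p\in(0,1)$. The rows of $A$ are independent with law $\mu=\mathsf{Bernoulli}(p)^{\otimes k}$. Logarithms, entropy $H$ and relative entropy $D$ are in base two, and $H_2$ is the binary entropy function. Put

$$h=H_2(p),\qquad L=\tfrac12\log k,\qquad n_0=\frac{hk}{L}=\frac{2hk}{\log k}.$$

Limits are taken as $k\to\infty$, and "whp" means with probability $1-o(1)$. The diagonal of $G$ fixes the row weights. Consequently, given $G$, the matrix $A$ is uniform among the binary $n\times k$ factorizations of $G$.

## 3 Algorithms and Their Performance Guarantees

### 3.1 Arbitrary Query Sets

Let $e_\Omega(T)$ be the number of queries in $\Omega$ that involve at least one element of $T$.

**Theorem 1 [Entropy formula].** *Fix $\kappa\ge1$. Uniformly over $n\le\kappa n_0$ and all fixed query sets $\Omega$,*

$$H(A\mid G_\Omega)=\max_{T\subseteq[n]}\big\{hk|T|-L\,e_\Omega(T)\big\}+o(n_0k).$$

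Three cases illustrate the formula.

- If $\Omega$ is any $d$-regular graph, the maximum is $n(hk-dL/2)_+$. Thus all regular designs have the same threshold, $d=2n_0$.
- If $\Omega$ contains all pairs, the expected logarithm of the number of factorizations is $(nhk-n^2L/2)_++o(n_0k)$.
- If $\Omega$ is complete bipartite with sides $n_1,n_2$, the maximum is $((n_1+n_2)hk-n_1n_2L)_+$. This is the problem of factoring a product of two independent binary matrices.

To prove the theorem, we reveal a set of rows that is already almost determined and cannot be enlarged. We then insert the other elements in batches. The subspace description gives two possibilities for each new element: its answers have nearly full entropy, or it can almost be decoded. The second possibility is rare, by the choice of the revealed set.

### 3.2 Uniqueness of Factorization

**Theorem 2 [Sharp threshold].** *Fix $\varepsilon>0$.*

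*(a) If $n\ge(2+\varepsilon)n_0$, then whp every $B\in\{0,1\}^{n\times k}$ with $BB^T=AA^T$ is a column permutation of $A$.*

*(b) If $\log^2k\le n\le(2-\varepsilon)n_0$, then whp some such $B$ is not a column permutation of $A$.*

By Theorem 1, the first $2n_0$ rows admit only $2^{o(n_0k)}$ factorizations. We test all of them against the remaining rows. Rigidity forces each survivor to be close to $A$ on most rows, and repeated use of rigidity reduces the distance to zero.

### 3.3 An Optimal Query Scheme

**Algorithm 1.**

1. Query all pairs, including diagonal pairs, among the first $\lceil(2+\varepsilon)n_0\rceil$ elements. Find a binary factorization with $k$ columns by exhaustive search.
2. Query each remaining element with itself and with the first $\lceil(1+\varepsilon/2)n_0\rceil$ elements.
3. Give each remaining element a membership vector consistent with its answers.

**Theorem 3.** *Fix $\varepsilon>0$, and let $(2+\varepsilon)n_0\le n\le2^{k^{o(1)}}$. For large $k$, Algorithm 1 makes at most $(1+\varepsilon)nn_0$ nonadaptive queries. It recovers $A$ whp.*

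### 3.4 Information-Theoretic Lower Bound

**Theorem 4.** *Fix $\varepsilon>0$, and let $\log^2k\le n\le2^{k^{o(1)}}$. Every adaptive randomized algorithm making at most $(1-\varepsilon)nn_0$ queries recovers $A$ with probability $o(1)$.*

### 3.5 Summary Table

| Quantity, for fixed $p$ | From the arguments of [10] | This paper |
|---|---|---|
| Elements needed for uniqueness | At most $2^{O(k)}$ | $(4+o(1))hk/\log k$ |
| Necessary queries | $(1-o(1))hnk/\log k$ | $(2-o(1))hnk/\log k$ |
| Sufficient queries | About $nk$ | $(2+o(1))hnk/\log k$ |

Our results concern information only, and we do not give an efficient decoder. For a general query set we determine the entropy but do not claim exact recovery.

## Appendix A. Random Weighings

Throughout the appendices $k$ is large. Constants $c,C>0$ may depend on $p$ and on the fixed parameters of the statement being proved. For vectors, $|\cdot|$ is the $\ell_1$ norm. Put $\lambda=\max(p,1-p)$, $\sigma^2=p(1-p)$ and $\tilde a=2a-\mathbf1$. Binary vectors satisfy

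$$|a-y|=|a|-\langle\tilde a,y\rangle.\tag{1}$$

The typical set $\mathcal T=\{y\in\{0,1\}^k:\big||y|-pk\big|\le k^{2/3}\}$ has measure at least $1-2e^{-2k^{1/3}}$. Each of its points has measure $2^{-hk+o(k)}$.

We use four known results.

**(F1)** If $a\sim\mu$ and $u$ has $s\ge1$ nonzero entries, then $\max_z\mathbb P(\langle a,u\rangle=z)\le\min(\lambda,C/\sqrt s)$. This follows from [5] by writing a biased bit as a mixture of a fair bit and a constant.

**(F2)** If $\rho$ is a product measure with $s$ finite factors, any law $\nu$ can be coupled with $\rho$ so that the expected number of differing coordinates is at most $\sqrt{sD(\nu\|\rho)}$ [12].

**(F3)** For independent $X,Y$, let $d[X;Y]=H(X-Y)-\frac12H(X)-\frac12H(Y)$. This distance satisfies the triangle inequality. If $X,Y$ take values in $\mathbb F_2^m$, some subspace $K$ satisfies $d[X;\mathrm{Unif}(K)]+d[Y;\mathrm{Unif}(K)]\le11d[X;Y]$ [8, Theorem 1.8].

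**(F4)** Polynomials of degree at most two satisfy $\|f\|_{L^2(\mu)}\le C\|f\|_{L^1(\mu)}$ [15, Chapter 10].

**Lemma 1.** *For every $\varepsilon>0$ there are $\eta,c>0$ with the following property. Let $m\ge k^{1/3}$, and fix $\mathcal U\subseteq\{-4,\dots,4\}^k\setminus\{0\}$ with $\log|\mathcal U|\le(1-\varepsilon)\frac m2\log m$. With probability at least $1-2^{-cm}$, every $u\in\mathcal U$ has $\langle\tilde a_i,u\rangle\ne0$ for more than $\eta m$ indices $i\le m$.*

*Proof.* There are $2^{o(m)}$ vectors with at most $m/\log^2k$ nonzero entries. Each fails with probability at most $2^{H_2(\eta)m}\lambda^{(1-\eta)m}$. By (F1), each other vector fails with probability at most $2^m(C\log k/\sqrt m)^{(1-\eta)m}$. Take $\eta\le\varepsilon/2$ small and apply the union bound. ∎

The next lemma adapts the argument of [17] to three symbols and an arbitrary shift.

**Lemma 2.** *Fix $\varepsilon>0$. Let $\mathcal S\subseteq\{0,1,2\}^k$ have size at least $2^{\varepsilon k}$, and let $\psi:\mathcal S\to\mathbb Z$. With probability at least $1-2^{-ck}$ over $a\sim\mu$, every fiber of $u\mapsto\langle a,u\rangle+\psi(u)$ has size at most $C|\mathcal S|/\sqrt k$.*

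*Proof.* Let $U$ be uniform on $\mathcal S$, and put $\gamma_j=1-\max_x\mathbb P(U_j=x\mid U_{<j})$. Since $\sum_x\mathbb P(U_j=x\mid U_{<j})^{1/2}\le e^{\sqrt{2\gamma_j}}$, we have

$$\sum_u\mathbb P(U=u)^{1/2}e^{-\sum_j\sqrt{2\gamma_j(u)}}\le1.$$

Hence, for a small constant $\beta>0$,

$$\mathbb P\Big(\sum_j\gamma_j\le\beta k\Big)\le2^{-\varepsilon k/2}e^{\sqrt{2\beta}\,k}\le2^{-\varepsilon k/4}.\tag{2}$$

Fix $\theta\in[0,1]$, put $\omega=e^{2\pi\mathrm i\theta}$, and let $Z_j=\mathbb E[\omega^{\psi(U)+\sum_{i>j}a_iU_i}\mid U_{\le j}]$. Given $U_{<j}$, let $q_x$ be the probability that $U_j=x$, and let $\zeta_x$ be the corresponding value of $Z_j$ (zero if $q_x=0$). Then

$$|Z_{j-1}|^2=\sum_xq_x|\zeta_x|^2-\sum_{x<x'}q_xq_{x'}|\omega^{a_jx}\zeta_x-\omega^{a_jx'}\zeta_{x'}|^2.$$

Choose $x$ maximizing $q_x|\zeta_x|^2$, and $x'\ne x$ with $q_{x'}\ge\gamma_j/2$. By the triangle inequality, one value $\alpha_j\in\{0,1\}$ of $a_j$ makes the last modulus at least $\frac12|\zeta_x\sin2\pi\theta|$. This value depends only on $\theta$, $U_{<j}$ and $a_{>j}$. Iterating over $j$ gives

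$$|Z_0|^2\le\mathbb E_U\exp\Big(-\frac{\sin^22\pi\theta}{24}\sum_j\gamma_j\mathbf1[a_j=\alpha_j]\Big).$$

For fixed $U$, expose $a$ in reverse order. Each indicator has conditional mean at least $1-\lambda$. By (2) and Azuma's inequality, the sum is at least $ck$ except with probability $2^{-ck}$ over $(a,U)$. Thus $|Z_0|\le e^{-ck\sin^22\pi\theta}+\rho(a,\theta)$, where $\rho\ge0$ and $\mathbb E_a\rho\le2^{-ck}$.

By Fourier inversion, every fiber has relative size at most $C/\sqrt k+\int_0^1\rho\,d\theta$. Markov's inequality finishes the proof. ∎

**Lemma 3.** *Fix $\varepsilon,\kappa>0$, and let $A$ have $m\le\kappa n_0$ independent rows with law $\mu$. Fix $\mathcal S\subseteq\{0,1,2\}^k$ and $\psi:\mathcal S\to\mathbb R^m$. Except with probability $2^{-cn_0k}$, every fiber of $u\mapsto Au+\psi(u)$ has size at most $2^{\varepsilon k}\max(1,|\mathcal S|2^{-mL})$.*

*Proof.* Rounding $\psi$ down only merges fibers, so assume it is integral. Fix $u_0\in\mathcal S$, and expose the rows successively while tracking the fiber of $u_0$. Call a step bad if the current fiber has size at least $2^{\varepsilon k}$ and more than a fraction $C/\sqrt k$ of it survives. By Lemma 2, each step is bad with conditional probability at most $2^{-ck}$.

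The probability of at least $\varepsilon k/\log k$ bad steps is therefore at most $2^{m-c\varepsilon k^2/\log k}$. With fewer bad steps, the final size is at most $\max(2^{\varepsilon k},|\mathcal S|C^m2^{-mL+\varepsilon k/2})$. Take a union bound over the at most $3^k$ choices of $u_0$. ∎

## Appendix B. The Subspace of Uncertainty

We first prove the form of the weak Freiman–Ruzsa theorem that we need, using the reduction modulo two from [9].

**Lemma 4.** *Let $0<\varepsilon<1$. Let $X$ be a finitely supported symmetric random vector in a rational vector space, let $X'$ be an independent copy, and put $\delta=H(X+X')-H(X)$. Some subspace $V$, spanned by differences of support points, satisfies*

$$\dim V\le(2+\varepsilon)\delta,\qquad H(X\bmod V)\le120\delta/\varepsilon.$$

*Proof.* For an additive subgroup $\Lambda$, put $\phi(\Lambda)=H(X\bmod\Lambda)$ and $\delta(\Lambda)=H(X+X'\bmod\Lambda)-\phi(\Lambda)\ge0$. Let $U,U'$ be the classes of $X,X'$ modulo $\Lambda$. For $\Lambda'\subseteq\Lambda$ and either sign, conditioning gives

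$$\delta(\Lambda')-\delta(\Lambda)\ge H(X\pm X'\bmod\Lambda'\mid U,U')-H(X\bmod\Lambda'\mid U)\ge0.\tag{3}$$

Put $\beta=120/\varepsilon$. Replacing $\Lambda$ by the subgroup generated by the support differences it contains preserves $\phi$ and does not decrease $\delta$. There are finitely many subgroups generated in this way. One of them therefore maximizes $\beta\delta(\Lambda)-\phi(\Lambda)$ over all subgroups. Fix it, and let $V$ be its span. Comparison with the whole space gives $H(X\bmod V)\le\phi(\Lambda)\le\beta\delta$.

For $2\Lambda\subseteq\Lambda'\subseteq\Lambda$, put $e(\Lambda')=\phi(\Lambda')-\phi(\Lambda)$. Translate the conditional law of $X\bmod\Lambda'$ given $U=u$ into the binary space $\Lambda/\Lambda'$, and call the result $Y_u$. Maximality and (3) give

$$\mathbb E_{u,u'}\,d[Y_u;Y_{u'}]\le e(\Lambda')/\beta.$$

Fix $u'$ for which the average over $u$ obeys this bound, and apply (F3) to $Y_{u'}$ and a closest $Y_u$. The triangle inequality gives a subspace $K=\Lambda''/\Lambda'$ with $\mathbb E_u\,d[Y_u;\mathrm{Unif}(K)]\le12e(\Lambda')/\beta$. Now

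$$d[Y;\mathrm{Unif}(K)]=H(Y\bmod K)+\tfrac12(\log|K|-H(Y))\ge\tfrac12H(Y\bmod K).$$

Consequently,

$$e(\Lambda'')\le\tfrac\varepsilon5e(\Lambda'),\qquad\log[\Lambda'':\Lambda']\le(1+\tfrac\varepsilon5)e(\Lambda').$$

Iterate from $\Lambda'=2\Lambda$. The increasing chain stabilizes at a subgroup with $e=0$. That subgroup contains all support differences lying in $\Lambda$, so it equals $\Lambda$. Summing the geometric series yields

$$\dim V=\log[\Lambda:2\Lambda]\le(1+\varepsilon/2)e(2\Lambda).$$

Finally, add (3) for the two signs with $\Lambda'=0$. This gives $2\delta\ge I(X+X';X-X'\mid U,U')$. Given $U'$, each of these two vectors determines $X+X'\bmod2\Lambda$. Hence $2\delta\ge H(X+X'\bmod2\Lambda\mid U,U')\ge e(2\Lambda)$. ∎

Let $\mathcal V_r$ denote the rational subspaces spanned by vectors with entries in $\{-r,\dots,r\}$. There are at most $(2r+1)^{n^2}$ of them in $\mathbb Q^n$.

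**Lemma 5.** *Let $0<\varepsilon<1$, and let $r=2^\ell$ with $\ell\ge\ell_0(\varepsilon)$. For a random $X\in\{0,1\}^n$, write $S_m=\sum_{i\le m}(X_i-X_i')$, using independent copies. Some $V\in\mathcal V_r$ satisfies*

$$H(X\bmod V)\le\varepsilon n,\qquad H(S_r)\ge\tfrac\ell2(\dim V-\varepsilon n).$$

*Proof.* The increments $\delta_i=H(S_{2^{i+1}})-H(S_{2^i})$, for $0\le i<\ell$, sum to at most $H(S_r)\le2n\ell$. Choose $i\in[\sqrt\ell,\ell)$ with $\delta_i\le H(S_r)/(\ell-\sqrt\ell-1)$. Lemma 4 gives $V_1$ with $\dim V_1\le(2+\varepsilon/4)\delta_i$ and $H(S_{2^i}\bmod V_1)=O_\varepsilon(n)$.

Modulo $V_1$, some increment with index $j<i$ is therefore $O_\varepsilon(n/\sqrt\ell)$. Apply Lemma 4 to $S_{2^j}\bmod V_1$. We obtain $V\supseteq V_1$ in $\mathcal V_r$ for which both $\dim(V/V_1)$ and $H(S_{2^j}\bmod V)$ are $O_\varepsilon(n/\sqrt\ell)$. The latter quantity bounds $H(X\bmod V)$. Both claims follow for large $\ell$. ∎

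**Proposition 6.** *For all $\varepsilon,\kappa>0$ there is $r$ with the following property for large $k$. Let $A$ be a random binary $n\times k$ matrix with an arbitrary law, where $n\le\kappa n_0$. There is a function $Z$ of $A$ and independent randomness that determines a subspace $V\in\mathcal V_r$ and all columns of $A$ modulo $V$. For an independent $y\sim\mu$, it satisfies*

$$H(Z)\le\varepsilon n_0k,\qquad H(Ay\mid y)\ge L\,\mathbb E\dim V-\varepsilon k.$$

*Proof.* It suffices to obtain $O(\varepsilon)$ in place of $\varepsilon$. Take a large constant $\ell$, and put

$$r=2^\ell,\qquad b=\lceil2r/\sigma^2\rceil,\qquad K=\lceil k/\log k\rceil,\qquad t_*=\lceil k/\sqrt{\log k}\rceil.$$

*Step 1: Pinning.* List the columns as $x_1,\dots,x_k$ in a uniformly random order $\pi$. The numbers $c_t=H(x_{t+1}\mid x_{\le t},\pi)$ are nonincreasing and lie in $[0,n]$. Thus $\sum_{t<t_*}(c_t-c_{t+u})\le un$. Choose $t<t_*$ with $c_t-c_{t+u}\le3un/t_*$ for both $u=b$ and $u=Kb$.

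Let $P$ record the indices and values of the first $t$ columns. Split the next $Kb$ columns into $K$ blocks of size $b$. Given $(P,\pi)$, the expected relative entropy between the joint law of $u$ of these columns and the product of their marginals is at most $u(c_t-c_{t+u})$. This is

$$o(1)\ \text{ for one block},\qquad o(n_0K)\ \text{ for all blocks together}.\tag{4}$$

Given $P$, let $X$ be a uniformly chosen unrevealed column, and take $V=V(P)$ from Lemma 5. Put $Z=(\pi,P,A\bmod V)$. Then $H(Z)\le k\log k+t_*n+\varepsilon nk$, as required.

*Step 2: Block sums.* Take independent $y^0,y^1\sim\mu$, and put $z=y^1-y^0$. Let $\Xi$ be the $n\times K$ matrix whose columns are the $z$-weighted sums of the blocks.

Consider the entropy of one such sum given $(P,\pi,z)$. By (4) and Pinsker's inequality, making its columns independent costs $o(1)$ in expected total variation. So does sampling their indices with replacement. The sum takes at most $(2b+1)^n$ values, so these changes affect its entropy by $o(n_0)$. Forgetting the indices changes the entropy by at most $b\log k=o(n_0)$.

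Given $P$, the columns are now independent copies of $X$. With probability at least $1-4/r\ge1-\varepsilon$, the block has at least $r$ coefficients of each sign. Adding independent summands cannot decrease entropy. Lemma 5 and the second bound in (4) therefore give

$$H(\Xi\mid\pi,z)\ge K(1-\varepsilon)\tfrac\ell2(\mathbb E\dim V-\varepsilon n)-o(n_0K).\tag{5}$$

*Step 3: Reading the block sums.* Let $m=\lceil K\log(128b)/\log k\rceil$, and take independent uniform $s_1,\dots,s_m\in\{0,1\}^K$. Given $(A,\pi)$, a row $\xi$ of $\Xi$ has independent entries in $[-b,b]$ with second moments at most $b/2$. Thus $\|\xi\|_2^2\le Kb$ whp. A volume bound shows that this ball contains at most $(64b)^{K/2}$ integer points.

By (F1), a candidate differing from $\xi$ in at least $K/\log k$ entries matches all $\langle\xi,s_i\rangle$ with probability at most $(128b)^{-(1-o(1))K/2}$. There are only $2^{o(K)}$ closer candidates in $[-b,b]^K$. Hence the vectors $s_i$ and $\Xi s_i$ determine $\Xi$ up to $o(n_0K)$ bits of entropy.

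Let $y^{(i)}$ agree with $y^1$ on the blocks selected by $s_i$, and with $y^0$ elsewhere. It has law $\mu$, and $\Xi s_i=Ay^{(i)}-Ay^0$. All the auxiliary choices are independent of $A$, so subadditivity gives

$$H(\Xi\mid\pi,z)\le(m+1)H(Ay\mid y)+o(n_0K).$$

Combine this with (5). Since $\log(128b)=\ell+O(1)$, taking $\ell$ large finishes the proof. ∎

## Appendix C. Proof of Theorem 1

Each answer has entropy at most $L+O(1)$. Conditioning on the rows outside $T$ therefore gives $H(A\mid G_\Omega)\ge hk|T|-Le_\Omega(T)-O(n^2)$. We prove the reverse inequality.

Diagonal queries are negligible, so remove them. Add unqueried elements so that $n=\lceil\kappa n_0\rceil$. Fix $0<\theta<1/4$, put $\varepsilon=\theta^7$, and take $r$ from Proposition 6. Constants multiplying $\theta$ or $\varepsilon$ below depend only on $p$ and $\kappa$.

*Step 1: A uniform fiber bound.* Whp all rows lie in $\mathcal T$, and the following holds for every $R\subseteq[n]$ and every $V\subseteq\mathbb Q^R$ in $\mathcal V_r$:

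$$\text{the fibers of }y\mapsto A_Ry\bmod V\text{ on }\mathcal T\text{ have size at most }2^{(hk-L\operatorname{codim}V)_++\varepsilon k}.\tag{6}$$

To see this, choose $R_0\subseteq R$ whose unit vectors form a basis of a complement of $V$. After conditioning on the other rows, the map becomes $A_{R_0}y+\psi(y)$. Apply Lemma 3 and a union bound over the $2^{o(n_0k)}$ pairs $(R,V)$.

*Step 2: The determined rows.* Choose a fixed set $S$ maximizing $\theta k|S|-H(A_S\mid G_\Omega)$, and put $T=[n]\setminus S$. Then $H(A_S\mid G_\Omega)\le\theta nk$, and

$$H(A_J\mid G_\Omega,A_S)\ge\theta k|J|\qquad(J\subseteq T).\tag{7}$$

Since $H(A\mid G_\Omega)=H(A_S\mid G_\Omega)+hk|T|-H(G_\Omega\mid A_S)$, it suffices to prove

$$H(G_\Omega\mid A_S)\ge Le_\Omega(T)-O(\theta nk).\tag{8}$$

*Step 3: Insertion in batches.* Split $T$ into $g\le2/\theta$ batches $J_1,\dots,J_g$ of size at most $\lceil\theta n\rceil$. Put $O_b=S\cup J_1\cup\dots\cup J_{b-1}$ and $W_1=A_S$.

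Apply Proposition 6, with fresh randomness, to the law of $A_{O_b}$ given $W_b$. This gives $Z_b$ and $V_b$. Let $W_{b+1}$ consist of $W_b$, $Z_b$ and all answers within $O_{b+1}$. Then $(A_{O_b},W_b,Z_b)$ is independent of the rows outside $O_b$, and

$$H(Z_1,\dots,Z_g\mid G_\Omega,A_S)\le\sum_bH(Z_b\mid W_b)\le g\varepsilon nk.\tag{9}$$

For a fresh $y\sim\mu$, define

$$\Phi_b=H(A_{O_b}y\mid y,W_b),\qquad\Delta_b=\Phi_b-H(A_{O_b}y\mid y,W_{b+1})\ge0.$$

We have $\Phi_1=0$ and $\Phi_{b+1}\le\Phi_b-\Delta_b+|J_b|\log(k+1)$. Hence $\sum_b\Delta_b=O(k)$.

*Step 4: The contribution of one element.* For $v\in J_b$, let $R_v$ be the elements of $O_b$ queried with $v$. Let $U_v$ consist of $W_b$, $Z_b$ and the answers $A_{R_u}a_u$ for earlier elements $u$ of the batch. It is determined by $W_{b+1}$, and $(U_v,A_{O_b})$ is independent of $a_v$. Thus

$$H(A_{O_b}a_v\mid a_v,U_v)\ge L\,\mathbb E\dim V_b-\varepsilon k-\Delta_b.$$

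Let $V^v$ be the projection of $V_b$ to the coordinates $R_v$, and let $c_v=|R_v|-\dim V^v$. A vector is determined by its class modulo $V_b$, its coordinates in $R_v$, and $\dim V_b-\dim V^v$ further coordinates chosen using $V_b$. Whp all coordinates of $A_{O_b}a_v$ lie within $\sqrt k\log k$ of $p^2k$. It follows that

$$H(A_{R_v}a_v\mid a_v,U_v)\ge L\,\mathbb E\dim V^v-2\varepsilon k-\Delta_b.$$

On the other hand, $U_v$ determines $A_{R_v}\bmod V^v$, so (6) gives

$$H(A_{R_v}a_v\bmod V^v\mid U_v)\ge\mathbb E\min(hk,Lc_v)-2\varepsilon k.$$

This residue is a function of $(a_v,U_v)$. The chain rule therefore lets us add the two bounds:

$$H(A_{R_v}a_v\mid U_v)\ge L|R_v|-nL\,\mathbb P(c_v>n_0)-4\varepsilon k-\Delta_b.\tag{10}$$

*Step 5: Few elements have $c_v>n_0$.* Fix $b$, and let $J'=\{v\in J_b:c_v>n_0\}$. On the event of Step 1, each row in $J'$ has at most $2^{\varepsilon k}$ possibilities given its answers and $(W_b,Z_b)$. With (9), this gives

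$$H(J',A_{J'}\mid G_\Omega,A_S)\le4\theta^6nk.$$

By Markov's inequality, a list of size at most $2^{8\theta^5nk}$, determined by $(G_\Omega,A_S)$, contains $(J',A_{J'})$ with probability at least $1-\theta/2$.

Suppose $\mathbb P(|J'|\ge\theta^2n)\ge\theta$. For some fixed $J$ of size at least $\theta^2n$, the event $\mathcal E$ that the list contains $(J,A_J)$ then has probability at least $\theta2^{-n-1}$. This event depends only on $A$.

Apply (F2) to the independent columns of $A$. It couples $A$ with a matrix $A^*\in\mathcal E$ differing from it in $O(\sqrt{nk})=o(k)$ columns on average. The positions and both versions of these columns have entropy $o(nk)$. Given them and $(G_\Omega,A_S)$, we can compute the list for $A^*$. An index into this list then determines $A_J$. Therefore

$$H(A_J\mid G_\Omega,A_S)\le(8\theta^5+o(1))nk,$$

contradicting (7). We conclude that $\mathbb E|J'|\le3\theta^2n$.

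*Step 6: Summation.* Queries inside batches number $O(\theta n^2)$, so $\sum_v|R_v|\ge e_\Omega(T)-O(\theta n^2)$. Summing (10) by the chain rule gives $H(W_{g+1}\mid A_S)\ge Le_\Omega(T)-O(\theta nk)$. Removing the side information costs at most (9). This proves (8), and letting $\theta\to0$ proves the theorem. ∎

## Appendix D. Rigidity of Additive Relations

Let $\mathcal Q$ be the group of coordinate permutations of $\{0,1\}^k$, with complementation of coordinates also allowed when $p=1/2$. Call $\Gamma\subseteq\{0,1\}^k\times\{0,1\}^k$ *$M$-additive* if:

1. $\mu(y)=\mu(y')$ for all $(y,y')\in\Gamma$;
2. each $y'$ has at most $M$ partners $y$;
3. for $(y_1,y_1'),(y_2,y_2')\in\Gamma$, the sum $y_1+y_2$ determines $y_1'+y_2'$ up to $M$ possibilities.

**Proposition 7.** *There is $C_1=C_1(p)$ with the following property. Let $(Y,Y')$ be supported on an $M$-additive relation, and put $t=D(Y\|\mu)+\log M$. Then $\mathbb E|Y'-QY|\le C_1t$ for some $Q\in\mathcal Q$.*

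*Proof.* Properties 1 and 2 give $D(Y'\|\mu)\le t$. Applying a symmetry to $Y'$, we may assume that the identity minimizes $\mathbb E|Y'-QY|$. Call the minimum $w$.

For a small constant $\tau=\tau(p)$, put $S=\{j:\mathbb P(Y_j\ne Y_j')>\tau\}$ and $s=|S|\le w/\tau$. Let $\xi$ be the restriction of $Y'-Y$ to $S^c$, and put $e=H(\xi)$.

*Step 1: We have $e\le Ct$.* Take independent copies, indexed by $1$ and $2$. Let $u_j$ be the entropy of the $j$th coordinate of $\xi$ given the realized earlier coordinates. Let $q_j$ be one minus its largest conditional probability.

A law $P$ on at most three points satisfies $H(P)\le C\sum_{x\ne x'}\sqrt{P(x)P(x')}$. Distinct pairs with the same sum differ in both entries. Hence, given both histories, replacing the two $j$th coordinates by their sum loses at most $C\sqrt{q_{1,j}q_{2,j}}$ bits. The expected loss is at most

$$C(\mathbb E\sqrt{q_j})^2\le C\,\mathbb E[u_j]\,\mathbb E[q_j/u_j],$$

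with $0/0=0$. The ratio $q_j/u_j$ is at most $1$ and tends to zero with $u_j$. Also, $\mathbb Eu_j\le H_2(\tau)+\tau$ and $\sum_j\mathbb Eu_j=e$. The chain rule gives

$$H(\xi_1+\xi_2)\ge(2-\eta(\tau))e,\qquad\eta(\tau)\to0\text{ as }\tau\to0.\tag{11}$$

For independent bits $B_1,B_2$ with means $\alpha,\beta$, taking their sum reduces relative entropy from the corresponding $\mathsf{Bernoulli}(p)$ law by at least $(\alpha-\beta)^2/2$. This is Pinsker's inequality conditional on $B_1+B_2=1$. Now $(\alpha-\beta)^2\ge\frac12(\alpha-p)^2-(\beta-p)^2$, and the relative entropy of $B_1$ is comparable to $(\alpha-p)^2$. Thus, for some $c=c(p)\in(0,1)$,

$$D(B_1+B_2\|\mu*\mu)\le(1-c)D(B_1\|\mu)+2D(B_2\|\mu)$$

in one dimension. The inequality extends to independent binary vectors by the chain rule and convexity, conditioning on both histories.

Apply it to $Y_1$ given $\xi_1$, and to $Y_2$. By property 3,

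$$H(\xi_1+\xi_2)-e=I(\xi_1;\xi_1+\xi_2)\le I(\xi_1;Y_1+Y_2)+\log M\le(1-c)(t+e)+3t.$$

Choose $\tau$ with $\eta(\tau)\le c/2$. Then (11) gives $e\le Ct$.

The vector $\xi$ determines $Y$ on its support. Therefore $\log(1/\lambda)\,\mathbb E|\xi|\le t+e$, and so $\mathbb E|\xi|\le Ct$.

*Step 2: Passing to product measures.* Fix a small $\delta>0$, to be chosen in terms of $p$ and $\tau$, and put $\delta'=H_2(\sqrt\delta)+\sqrt\delta$. Suppose $w>C_1t$ with $C_1$ large. Then $\mathbb E|\xi|\le w/4$, $s\ge w/2$ and $t+e\le\delta s$.

Let $U=(Y_{S^c},Y'_{S^c})$. Given $U$, both $Y_S$ and $Y'_S$ have average relative entropy at most $t+e$ from the product law $\mu_S$. By (F2), we can couple them with $X$ and $X'$, each having law $\mu_S$ given $U$, so that

$$\mathbb E|X-Y_S|\le\sqrt\delta s,\qquad\mathbb E|X'-Y_S'|\le\sqrt\delta s.$$

Each of these two error vectors has entropy at most $\delta's$.

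Put $\rho=1-\lambda$. Let $(X_1,X_2)$ have independent coordinate pairs, each with $\mathsf{Bernoulli}(p)$ marginals and correlation $-\rho$. Given $X_i$, sample $(U_i,Y_i,Y_i',X_i')$ from the conditional law above, independently for $i=1,2$. Then $\bar U=(U_1,U_2)$ is independent of $(X_1,X_2)$. Revealing the four error vectors and using properties 2 and 3 gives

$$\begin{aligned}H(X_1,X_2)&\le H(X_1',X_2'\mid\bar U)+4\delta's+2\log M,\\H(X_1'+X_2'\mid\bar U)&\le H(X_1+X_2)+4\delta's+\log M.\end{aligned}$$

Given their sum, two binary vectors at distance $d$ have $2^d$ possibilities. For $(X_1,X_2)$ these are equally likely. Combining the two inequalities yields

$$\mathbb E|X_1'-X_2'|\ge\mathbb E|X_1-X_2|-11\delta's=2\sigma^2(1+\rho)s-11\delta's.\tag{12}$$

*Step 3: Finding a better symmetry.* From here on, subscripts denote coordinates. Let $w_{j,d}$ be the degree-$d$ Fourier weight of $\mathbb E[X_j'\mid X]$ under $\mu_S$, so that $\sum_{d\ge1}w_{j,d}\le\sigma^2$. Put $\epsilon_j=\sigma^2-w_{j,1}$. Coordinate $j$ contributes

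$$2\sigma^2-2\sum_{d\ge1}(-\rho)^dw_{j,d}\le2\sigma^2(1+\rho)-2\rho(1-\rho^2)\epsilon_j$$

to the left side of (12). Hence $\sum_j\epsilon_j\le C\delta's$.

We now argue as for the theorem of [7]. The best affine approximation of $X'_j$ has the form $f=p+\sum_ic_i(X_i-p)/\sigma$, with mean squared error $\epsilon_j$. Since $X'_j$ is binary, $\|f^2-f\|_1\le2\sqrt{\epsilon_j}$. By (F4) and Parseval's identity, $\sum_{i\ne l}c_i^2c_l^2\le C\epsilon_j$.

Suppose $\epsilon_j$ is below a small constant. Then $\sum_ic_i^2\ge\sigma^2/2$, so one coefficient carries all but $C\epsilon_j$ of this sum. After rounding, $X_j'$ agrees with a Boolean function of one $X_i$ except with probability $C\epsilon_j$. Comparing means shows that this function is $X_i$, or possibly $1-X_i$ when $p=1/2$. Two such indices $j$ cannot use the same $i$, because the coordinates of $X'$ are independent.

Only $O(\delta's)$ indices remain. Assign the unused coordinates of $S$ to them, and fix $S^c$. The resulting $Q\in\mathcal Q$ satisfies

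$$\mathbb E|Y'-QY|\le C\delta's+\mathbb E|\xi|\le C\delta'w/\tau+w/4<w$$

when $\delta$ is small. This contradicts minimality. ∎

**Corollary 8.** *There is $C_2=C_2(p)$ with the following property. If $\Gamma$ is $M$-additive and $t\ge\log M$, then some $Q\in\mathcal Q$ satisfies*

$$\mu\{y:\ |y'-Qy|>C_2t\text{ for some }(y,y')\in\Gamma\}\le2^{-t}.$$

*Proof.* We may assume the domain of $\Gamma$ has measure greater than $2^{-t}$. Let $\nu_0$ sample $Y$ from $\mu$ conditioned on this domain, with any partner $Y'$. Proposition 7 gives $Q$ with mean error at most $2C_1t$.

Suppose the displayed set has measure greater than $2^{-t}$. Define $\nu_1$ in the same way on that set, choosing partners with $|Y'-QY|>C_2t$. Apply Proposition 7 to $(\nu_0+\nu_1)/2$, using convexity of relative entropy. We obtain $Q'$ with mean error at most $4C_1t$ under each law. Thus $\mathbb E_{\nu_0}|QY-Q'Y|\le6C_1t$.

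Suppose $Q$ and $Q'$ differ in $q$ coordinate functions. Each of these disagrees with probability at least $2\sigma^2$ under $\mu$, and at least $q/3$ of them use disjoint variables. Jensen's inequality gives

$$2^{-6C_1t}\le\mathbb E_{\nu_0}2^{-|QY-Q'Y|}\le2^t(1-\sigma^2)^{q/3}.$$

So $q\le Ct$, and $\mathbb E_{\nu_1}|Y'-QY|\le4C_1t+Ct$. This is a contradiction for large $C_2$. ∎

## Appendix E. Proof of Theorem 2(a)

Assume $\varepsilon\le1$, and first take $n=N=\lceil(2+\varepsilon)n_0\rceil$. Given $A$, let $B$ be a uniformly random binary factorization of $G$, with rows $b_i$. Then $B$ has the same law as $A$, and

$$\mu(b_i)=\mu(a_i),\qquad|b_i-b_l|=|a_i-a_l|.\tag{13}$$

Split $[N]$ into $g=\lceil12/\varepsilon\rceil$ nearly equal groups $I_1,\dots,I_g$. Let $I$ be a union of two groups, and fix a small $\eta>0$. Steps 1–3 show that whp some $Q\in\mathcal Q$ satisfies

$$b_i=Qa_i\quad\text{for all but }C\eta|I|\text{ indices }i\in I,\tag{14}$$

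where $C$ depends only on $p$. Let $\gamma>0$ be small in terms of $p,\varepsilon,\eta$.

*Step 1: Approximate agreement.* Choose a set $O$ of $\lceil2n_0\rceil$ rows outside $I$. By Theorem 1 and Markov's inequality, $A_OA_O^T$ has $2^{o(n_0k)}$ factorizations whp.

Put $t=\gamma k/C_2$. Since $|\mathcal T+\mathcal T|\le2^{2hk+o(k)}$, Lemma 3 shows that whp all fibers of $A_O$ and $B_O$ on $\mathcal T+\mathcal T$ have size at most $2^t$. The same bound follows on $\mathcal T$ by translation. For each factorization $F$ with this fiber bound, the relation

$$\{(y,y')\in\mathcal T^2:A_Oy=Fy',\ |y|=|y'|\}$$

is $2^t$-additive. Corollary 8 supplies a symmetry and an exceptional set of measure at most $2^{-t}$.

Given $A_O$, the probability that at least $\eta|I|$ rows of $A_I$ lie in this set is at most $2^{|I|-t\eta|I|}=2^{-\Omega(n_0k)}$. Take a union bound over $F$, and then put $F=B_O$. Whp some $Q$ satisfies $|b_i-Qa_i|\le\gamma k$ for all but $\eta|I|$ rows of $I$.

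*Step 2: Halving the error.* Let $w_j=2^{-j}\gamma k$ for $0\le j\le J$, where $J$ is the first index with $w_J\le\log^2k$. Put $m_j=\lceil n_0\sqrt{w_j/k}\rceil$. For each $j$, fix disjoint blocks of $m_j$ rows covering at least half of $I$.

Let $\eta_0$ be the constant of Lemma 1 for the parameter $1/3$, and assume $4\eta\le\eta_0$. Let $\mathcal U_j$ consist of the nonzero vectors in $\{-4,\dots,4\}^k$ with at most $4w_j$ nonzero entries. For small $\gamma$,

$$\log|\mathcal U_j|\le4w_j\log(2ek/w_j)\le\tfrac13m_j\log m_j.$$

Thus whp the conclusion of Lemma 1 holds for $\mathcal U_j$, in every block at every level, for both $A$ and $B$. This property and (13) survive applying one symmetry to all rows of $B$.

A *candidate* at level $j$ consists of a block $R$, a subset $R'\subseteq R$, and binary vectors $f_i$ with $|f_i-a_i|\le w_j$ for $i\in R'$. We require the relation

$$\Gamma=\{(y,y'):|y-y'|\le w_j,\ \mu(y)=\mu(y'),\ |y-a_i|=|y'-f_i|\ \ \forall i\in R'\}$$

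to be $1$-additive. The candidates for a block depend only on $A_R$, and they number at most $(k/w_j)^{2m_jw_j}$.

Apply Corollary 8 to each candidate with $t=w_j/(2C_2)$, which is at least $2\log N$. Put $\ell_j=\lceil12C_2m_j\log(k/w_j)\rceil$. Given $A_R$, the probability that at least $\ell_j$ rows of $A_{I\setminus R}$ lie in its exceptional set is at most

$$(N2^{-t})^{\ell_j}\le(k/w_j)^{-3m_jw_j}.$$

By a union bound, whp this happens for no candidate at any level.

Suppose now that, after applying a symmetry to $B$, we have $|b_i-a_i|\le w_j$ for all but $2\eta|I|$ rows. Some block $R$ contains at most $4\eta m_j$ exceptions. Let $R'$ be its other rows, and take $f_i=b_i$. Neither $\tilde A_{R'}$ nor $\tilde B_{R'}$ has a kernel vector in $\mathcal U_j$.

By (1), two partners of the same $y'$ differ by a vector in $\ker\tilde A_{R'}$ of norm at most $2w_j$. Similarly, if $y_1+y_2=y_3+y_4$, then $y_1'+y_2'-y_3'-y_4'$ lies in $\ker\tilde B_{R'}$ and has norm at most $4w_j$. Both vectors must vanish, so this choice is a candidate.

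By (13), every nonexceptional pair $(a_i,b_i)$ lies in its relation. Its symmetry therefore reduces the error bound to $w_{j+1}$, with at most $m_j+\ell_j$ new exceptions. For small $\gamma$,

$$\sum_j(m_j+\ell_j)=O\big(n_0\sqrt\gamma\log(1/\gamma)\big)\le\eta|I|.$$

Starting from Step 1, the induction reaches level $J$ with at most $2\eta|I|$ exceptions.

*Step 3: Exact agreement on most rows.* There are $2^{o(n_0)}$ candidates at level $J$. Each relation is the graph of a function on its domain $\mathcal D$, by property 3 with $y_1=y_2$. When $\mathcal D$ is nonempty, apply Proposition 7 to $\mu$ conditioned on $\mathcal D$. The function agrees with a symmetry outside a set $\mathcal D'\subseteq\mathcal D$ with

$$\mu(\mathcal D')\le C_1\log(1/\mu(\mathcal D)).$$

By Hoeffding's inequality, whp the frequencies of $\mathcal D$ and $\mathcal D'$ among the rows of $A_{I\setminus R}$ are within $\eta$ of their measures, for all candidates. For the candidate constructed from $B$, the frequency of $\mathcal D$ is at least $1-3\eta$. Thus $\mu(\mathcal D)\ge1-4\eta$ and $\mu(\mathcal D')=O(\eta)$. This proves (14).

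*Step 4: Agreement on all rows.* Apply (14) to each $I_1\cup I_l$. By Hoeffding's inequality and a union bound over $O(k^2)$ pairs of coordinate functions, whp any two distinct symmetries disagree on at least $\sigma^2|I_1|$ rows of $A_{I_1}$. For small $\eta$, all the symmetries obtained are therefore one and the same $Q$. The exceptional rows number at most $\eta_0(N-1)$.

For each $i$, condition on $a_i\in\mathcal T$. Apply Lemma 1 to the other $N-1$ rows and to

$$\mathcal U(a_i)=\{y-a_i:y\ne a_i,\ \mu(y)=\mu(a_i)\},\qquad|\mathcal U(a_i)|\le2^{hk+o(k)}.\tag{15}$$

By (1) and (13), the vector $Q^{-1}b_i-a_i$ is orthogonal to $\tilde a_l$ for every nonexceptional $l$. Hence it is zero, whp for all $i$ simultaneously.

If $p=1/2$ and $Q$ complements a nonempty set $S$ of coordinates, equality of row weights gives $\langle\tilde a_i,\mathbf1_S\rangle=0$ for all $i$. Lemma 1, applied to the nonzero binary vectors, excludes this whp. Thus $B$ is whp a column permutation of $A$.

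*Step 5: From a random factorization to every factorization.* Step 4 implies that whp the column permutations of $A$ form more than half of all factorizations. On this event there are fewer than $2\cdot k!$ factorizations, and no other permutation class has distinct columns.

It remains to exclude a factorization $F$ with repeated columns. Let $\operatorname{aut}(F)\ge2$ count the column permutations fixing $F$. If $FF^T$ has fewer than $2\cdot k!$ factorizations, then $\mathbb P(G=FF^T)\le2\cdot k!\,\mathbb P(A=F)$. Summing over permutation classes bounds the remaining probability by

$$2\sum_{F:\operatorname{aut}(F)\ge2}\operatorname{aut}(F)\,\mathbb P(A=F)\le4\,\mathbb E[\operatorname{aut}(A)-1]\le4\sum_{j\ge1}k^{2j}\lambda^{Nj}=o(1).$$

Here a permutation with $k-j$ cycles fixes $A$ with probability at most $\lambda^{Nj}$, and there are at most $k^{2j}$ such permutations.

*Step 6: Larger $n$.* Permute the columns of any factorization so that its first $N$ rows agree with $A$. By Lemma 1 and (15), whp each row with index at most $k$ is determined by its weight and its distances to those rows. If $n>k$, apply Lemma 1 to the first $k$ rows and $\{0,\pm1\}^k\setminus\{0\}$. Whp the distances to these rows determine every binary vector, and hence all further rows. ∎

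## Appendix F. Query Complexity

**Proof of Theorem 3.** Algorithm 1 makes at most $(1+\varepsilon/2)nn_0+2n$ queries. Its first step succeeds whp by Theorem 2(a). For each remaining element, apply Lemma 1 to (15) with $m=\lceil(1+\varepsilon/2)n_0\rceil$. Its answers determine it except with probability $2^{-cm}+2e^{-2k^{1/3}}$. A union bound over $n\le2^{k^{o(1)}}$ elements finishes the proof. ∎

**Proof of Theorem 4.** Fix the algorithm's random choices. Whp every entry of $G$ is within $\sqrt k\log n$ of its mean. On this event, each query has at most $2^{(1+o(1))L}$ possible answers, and each matrix has probability at most $2^{-(1-o(1))nhk}$. A transcript leads to a correct output for at most $k!$ matrices. With $q\le(1-\varepsilon)nn_0$ queries, the success probability is therefore at most

$$o(1)+k!\,2^{(1+o(1))qL-(1-o(1))nhk}=o(1),$$

since $\log k!=o(nk)$. ∎

**Proof of Theorem 2(b).** Reading all of $G$ takes $n(n+1)/2\le(1-\varepsilon/3)nn_0$ queries. It recovers $A$ whenever the factorization is unique up to column permutations. By Theorem 4, this event has probability $o(1)$. ∎
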